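\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A short proof of the Wang--Zhang theorem on optimal\\ loss-carry-forward taxation until a general draw-down time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Following Wang and Zhang (2019), we maximize the expected discounted loss-carry-forward tax collected from a spectrally negative L\'evy risk process until a general draw-down time. As in their work, the tax rate is a measurable function of the pre-tax running maximum with values in $[\gamma_1,\gamma_2]\subset[0,1)$, the scale function is $C^2$, and the draw-down function is $C^1$. Their theorem says that a threshold strategy is optimal if a certain function $g$ changes sign at most once. We give a short proof. One integration by parts makes the tax return an affine functional of a survival function, and the shortfall of any strategy against the threshold strategy is then a sum of three nonnegative terms. No dynamic programming, martingale verification or excursion theory is used. Three of the six cases in the original analysis turn out to be empty, and the other three are treated at once.
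\end{abstract}

\section{Introduction}

Loss-carry-forward taxation entered risk theory with Albrecher and Hipp (2007). In their compound Poisson model, an insurer gives up a fixed share of its income while its surplus stands at a record level. Albrecher et al.\ (2008) passed to spectrally negative L\'evy processes, and Kyprianou and Zhou (2009) let the share depend on the pre-tax record. The later work that concerns us falls into two groups: (1) formulas for a given tax strategy, and (2) optimization of the strategy.

In group (1), Avram et al.\ (2017) treated a constant tax rate and a linear draw-down function, and Li et al.\ (2019) treated general draw-down times. Avram et al.\ (2021) combined general tax and draw-down functions for Markov processes without upward jumps. Al Ghanim et al.\ (2020) showed how to translate between rates that depend on the pre-tax record and rates that depend on the taxed record.

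In group (2), Wang and Hu (2012) maximized the expected discounted tax until ruin. Wang and Zhang (2019) solved the problem with a general draw-down time in place of ruin, assuming that a function $g$, given in \eqref{g} below, changes sign at most once. They derive a Hamilton--Jacobi--Bellman (HJB) equation by dynamic programming, prove a verification result with a compensated martingale, and solve the equation in six cases. We know of no other proof of their theorem. Al Ghanim (2020) and Al Ghanim et al.\ (2024) allow more general adapted rates, with ruin and with bailouts respectively, and also rely on verification lemmas. Problems of this type are known to reduce to deterministic control: see Avram and Goreac (2019), who apply Pontryagin's principle to a dividend problem, and the introduction of Al Ghanim et al.\ (2024).

The present paper proves the theorem of Wang and Zhang, under their hypotheses, by comparing strategies directly. The proof has three steps.
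\begin{itemize}
\item[(a)] The return of a strategy is computed from the classical two-sided exit formula. The result is known. We prove it by the sandwich method of Lehoczky (1977), Landriault et al.\ (2017) and Avram et al.\ (2021).
\item[(b)] Integration by parts puts the return in the form $V(x)-\int_x^\infty gS$, where $V$ is bounded, $g=1-V'$, and only the survival function $S$ depends on the strategy. Wang and Zhang perform this integration on their candidate solutions. We apply it to every strategy.
\item[(c)] Since $V$ is bounded, $g$ can only change sign from negative to positive. The ratio of $S$ to the survival function of a threshold strategy first decreases and then increases. These two facts give optimality through the single identity \eqref{three}. Pairing a sign change with a monotone function is a classical device; see Karlin and Novikoff (1963).
\end{itemize}
The comparison in (c) is the new ingredient. It replaces the dynamic programming principle, the verification argument and the case analysis.

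Section 2 sets up the problem, Section 3 contains steps (a) and (b), and Section 4 proves the theorem. Section 5, which the theorem does not use, recovers the two general statements of Wang and Zhang about the HJB equation. Section 6 gives an example, and two proofs are placed in the Appendix. Numbered results of Wang and Zhang are quoted from the arXiv version.

\section{Mathematical formulation of the problem}

Let $X$ be a spectrally negative L\'evy process whose paths are not monotone. Write $\E_x$ for expectation given $X(0)=x$, and $\bar Y(t)=\sup_{s\le t}Y(s)$ for any process $Y$. Fix a discount rate $q>0$ and tax bounds $0\le\gamma_1\le\gamma_2<1$. (The solution formulas of Wang and Zhang also require $\gamma_2<1$.) The set $\Gamma$ of strategies consists of all measurable $\gamma:[0,\infty)\to[\gamma_1,\gamma_2]$. Under $\gamma$ the surplus is
\[
U^\gamma(t)=X(t)-\int_0^t\gamma(\bar X(s))\dd\bar X(s).
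\]
Let $\xi:[0,\infty)\to\mathbb{R}$ be continuously differentiable, with $\bar\xi(y):=y-\xi(y)>0$ for all $y\geq 0$. The general draw-down time is
\[
\tau^\gamma_\xi=\inf\{t\ge0:\ U^\gamma(t)<\xi(\bar U^\gamma(t))\}.
\]
For $x\ge0$, the tax return function and the optimal tax return function are
\[
f_\gamma(x)=\E_x\Big[\int_0^{\tau_\xi^\gamma}\e^{-qt}\gamma(\bar X(t))\dd\bar X(t)\Big],
\qquad f(x)=\sup_{\gamma\in\Gamma}f_\gamma(x).
\]

Let $\psi$ be the Laplace exponent of $X$, and let $\Phi>0$ be the largest root of $\psi(\lambda)=q$. The $q$-scale function $W$ is the continuous increasing function on $[0,\infty)$ with Laplace transform $1/(\psi(\lambda)-q)$ for $\lambda>\Phi$. Like Wang and Zhang, we assume that $W$ is $C^2$ on $(0,\infty)$. Their condition $\psi'(0+)\ge0$ will not be needed.

We quote two facts from fluctuation theory (Kyprianou (2014), Theorems 3.12 and 8.1). If $T_a=\inf\{t\ge0:X(t)>a\}$ and $T_c^-=\inf\{t\ge0:X(t)<c\}$, then for $c<z\le a$,
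\begin{equation}\label{exit}
\E_z\big[\e^{-qT_a}\big]=\e^{-\Phi(a-z)},\qquad
\E_z\big[\e^{-qT_a};\,T_a<T_c^-\big]=\frac{W(z-c)}{W(a-c)}.
\end{equation}
The second expectation is at most the first, so $W'/W\ge\Phi$. Hence
\begin{equation}\label{V}
V(y):=\frac{W(\bar\xi(y))}{W'(\bar\xi(y))}\quad\text{is $C^1$ on $[0,\infty)$, and}\quad 0<V\le\frac1\Phi .
\end{equation}
The function $g$ of Wang and Zhang is
\begin{equation}\label{g}
g(y):=\xi'(y)+(1-\xi'(y))\frac{W''(\bar\xi(y))\,W(\bar\xi(y))}{W'(\bar\xi(y))^2}=1-V'(y).
\end{equation}

\section{Two-sided exit problem and the tax return function}

Fix $x\ge0$ and $\gamma\in\Gamma$. When the pre-tax record is $z\ge x$, the taxed record is
\[
u(z)=x+\int_x^z(1-\gamma(s))\dd s ,
\]
as we check in the Appendix. The map $u$ is a bi-Lipschitz bijection of $[x,\infty)$. Put $\theta_i=1/(1-\gamma_i)$ for $i=1,2$, and for $y\ge x$ define
\begin{equation}\label{S}
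\theta(y)=\frac{1}{1-\gamma(u^{-1}(y))}\in[\theta_1,\theta_2],\qquad
S(y)=\exp\Big\{-\int_x^y\frac{\theta(s)}{V(s)}\dd s\Big\}.
\end{equation}
We call $\theta$ the \emph{profile} of $\gamma$ and $S$ its \emph{survival function}. Raising the taxed record by $\mathrm{d}y$ takes a pre-tax income $\theta(y)\dd y$, of which $(\theta(y)-1)\dd y$ is tax. Every measurable $\theta:[x,\infty)\to[\theta_1,\theta_2]$ is a profile: set $u^{-1}(y)=x+\int_x^y\theta(s)\dd s$ and $\gamma=1-1/(\theta\circ u)$ on $[x,\infty)$. By \eqref{V}, $S(y)\le\e^{-\Phi(y-x)}$.

\begin{proposition}\label{p1}
For $a\ge x$, let $\tau_a^+=\inf\{t\ge0:U^\gamma(t)>a\}$. Then
\begin{equation}\label{return}
\E_x\big[\e^{-q\tau_a^+};\,\tau_a^+<\tau^\gamma_\xi\big]=S(a),\qquad
f_\gamma(x)=\int_x^\infty(\theta(y)-1)S(y)\dd y .
\end{equation}
\end{proposition}

\begin{proof}
See Appendix A.1.
\end{proof}

The next proposition removes $\theta$ from the integrand.

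\begin{proposition}\label{p2}
With the integral understood as a limit of integrals over $[x,n]$,
\begin{equation}\label{key}
f_\gamma(x)=V(x)-\int_x^\infty g(y)S(y)\dd y .
\end{equation}
\end{proposition}

\begin{proof}
Almost everywhere $(VS)'=(V'-\theta)S=-gS-(\theta-1)S$. Integrate over $[x,n]$, and use \eqref{return} and $V(n)S(n)\to0$.
\end{proof}

\section{The optimal return function and strategy}

The following assumption is the union of Cases (i)--(vi) in Section 5 of Wang and Zhang (2019).

\begin{assumption}\label{A}
There is $x_0\in[0,\infty)$ such that either
\begin{equation}\label{sign}
g\le0\ \text{ on }[0,x_0)\qquad\text{and}\qquad g\ge0\ \text{ on }[x_0,\infty),
\end{equation}
or both inequalities are reversed.
\end{assumption}

The reversed alternative cannot occur, because $V$ is bounded and so
\[
\int_{x_0}^y g(s)\dd s=y-x_0-V(y)+V(x_0)\longrightarrow+\infty\qquad(y\to\infty).
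\]
Thus \eqref{sign} holds. In particular, the integral in \eqref{key} converges absolutely for every strategy. For the constant rate $\gamma_2$ this integral is
\[
G(x)=\int_x^\infty g(y)\exp\Big\{-\theta_2\int_x^y\frac{\mathrm{d}s}{V(s)}\Big\}\dd y .
\]
Now $G(x)$ is a positive multiple of
\begin{equation}\label{K}
\int_x^\infty g(y)\exp\Big\{-\theta_2\int_0^y\frac{\mathrm{d}s}{V(s)}\Big\}\dd y ,
\end{equation}
which is continuous in $x$, nondecreasing on $[0,x_0]$ and nonnegative on $[x_0,\infty)$. Therefore the level $b:=\inf\{x\ge0:G(x)\ge0\}$ satisfies
\begin{equation}\label{b}
b\le x_0,\qquad G\ge0\ \text{ on }[b,\infty),\qquad G(b)=0\ \text{ if }b>0 .
\end{equation}
Put $\theta^*(y)=\theta_1$ for $y<b$ and $\theta^*(y)=\theta_2$ for $y\ge b$. From the initial surplus $x$, this is the profile of the strategy $\gamma^*(z)$ that equals $\gamma_1$ for $z<x+\theta_1(b-x)^+$ and $\gamma_2$ otherwise. As a function of the pre-tax record, $\gamma^*$ depends on $x$, but the threshold $b$ for the taxed record does not.

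\begin{theorem}[Wang and Zhang (2019)]\label{main}
In the setting of Section 2, suppose that Assumption \ref{A} holds. For every $x\ge0$ it is optimal to tax at rate $\gamma_1$ while $\bar U^\gamma<b$ and at rate $\gamma_2$ afterwards, and
\begin{equation}\label{value}
f(x)=f_{\gamma^*}(x)=\int_x^\infty(\theta^*(y)-1)\exp\Big\{-\int_x^y\frac{\theta^*(s)}{V(s)}\dd s\Big\}\dd y .
\end{equation}
Moreover, $f$ is a continuously differentiable solution of the HJB equation
\begin{equation}\label{HJB}
\sup_{\gamma\in[\gamma_1,\gamma_2]}\Big[\frac{\gamma}{1-\gamma}-\frac{1}{1-\gamma}\,\frac{f(x)}{V(x)}+f'(x)\Big]=0,\qquad x\ge0,
\end{equation}
and the supremum is attained at $\gamma_1$ for $x<b$ and at $\gamma_2$ for $x\ge b$.
\end{theorem}

\begin{proof}
Fix $x$ and $\gamma\in\Gamma$, and let $S$ and $S^*$ be the survival functions of $\gamma$ and $\gamma^*$. Put $c=\max(x,b)$ and $c_0=\max(x,x_0)$, so that $x\le c\le c_0$. Since $\theta_1\le\theta\le\theta_2$, the ratio
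\[
R(y)=\frac{S(y)}{S^*(y)}=\exp\Big\{\int_x^y\frac{\theta^*(s)-\theta(s)}{V(s)}\dd s\Big\}
\]
starts at $1$, is nonincreasing on $[x,c]$, and is nondecreasing on $[c,\infty)$. By \eqref{key}, $f_{\gamma^*}(x)-f_\gamma(x)=\int_x^\infty gS^*(R-1)\dd y$. As $\int_c^\infty gS^*\dd y=S^*(c)G(c)$, this reads
\begin{equation}\label{three}
\begin{split}
f_{\gamma^*}(x)-f_\gamma(x)={}&\int_x^c gS^*\,(R-1)\dd y+\int_c^\infty gS^*\,\big(R-R(c_0)\big)\dd y\\
&+\big(R(c_0)-1\big)S^*(c)\,G(c).
\end{split}
\end{equation}
Each of the three terms is nonnegative.
\begin{itemize}
\item On $[x,c)$ we have $g\le0$ and $R\le1$.
\item On $[c,c_0)$ both $g$ and $R-R(c_0)$ are nonpositive, and on $[c_0,\infty)$ both are nonnegative.
\item If $x<b$, then $G(c)=G(b)=0$. If $x\ge b$, then $c=x$, so $R(c_0)\ge1$ and $G(c)\ge0$.
\end{itemize}
Hence $\gamma^*$ is optimal, and \eqref{value} follows from \eqref{return}.

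It remains to read off \eqref{HJB}. By \eqref{value}, $f$ is continuous and $f'=1-\theta^*(1-f/V)$ away from $b$. By \eqref{key} and \eqref{b}, $V(x)-f(x)$ equals $\int_x^b gS^*\dd y\le0$ for $x<b$, and equals $G(x)\ge0$ for $x\ge b$. So $\theta^*(x)$ maximizes $\vartheta\,(1-f(x)/V(x))$ over $\vartheta\in[\theta_1,\theta_2]$, and
\begin{equation}\label{ODE}
f'=1-\max_{\vartheta\in[\theta_1,\theta_2]}\vartheta\,(1-f/V)
\end{equation}
away from $b$. The right side is continuous, so $f$ is $C^1$ and \eqref{ODE} holds everywhere. With $\vartheta=1/(1-\gamma)$, equation \eqref{ODE} is \eqref{HJB}.
\end{proof}

\begin{remark}
Our $G$ is the function $G_2$ of Wang and Zhang. In their Cases (i) and (ii) we have $b=0$, and Theorem \ref{main} gives their Proposition 5. In Case (v), $b$ is their level $x_1$, and splitting the integral in \eqref{value} at $b$ gives the first formula of their Proposition 7. Cases (iii), (iv) and (vi) form the reversed alternative of Assumption \ref{A}. Thus their Proposition 6 and the second half of their Proposition 7 concern situations that never arise.
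\end{remark}

\begin{remark}
The proof also covers classical ruin, $\xi\equiv0$, for $x>0$, provided that Assumption \ref{A} holds on $(0,\infty)$. Replace the lower limit $0$ in \eqref{K} by $1$, and take $b=\inf\{x>0:G(x)\ge0\}$. This is the problem of Wang and Hu (2012).
\end{remark}

\section{The HJB equation without Assumption \ref{A}}

Propositions 3 and 4 of Wang and Zhang do not involve Assumption \ref{A}. They state that $f$ solves \eqref{HJB} if it is $C^1$, and that a $C^1$ solution yields an optimal strategy. The proof of the second statement takes the solution to be bounded. Both statements follow from Proposition \ref{p1}, and the smoothness of $f$ need not be assumed.

\begin{proposition}\label{p3}
In the setting of Section 2, $f$ is the unique bounded $C^1$ solution of \eqref{HJB}. For every $x\ge0$, a strategy is optimal if its profile attains the maximum in \eqref{ODE} at every $y\ge x$. One such profile is $\theta_1$ on $\{f>V\}$ and $\theta_2$ on $\{f\le V\}$.
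\end{proposition}

\begin{proof}
See Appendix A.2.
\end{proof}

\begin{remark}
Wang and Zhang also phrase their Propositions 5 and 6 through the conditions $G_2\ge0$ and $G_1\le0$ on $(0,\infty)$, where $G_i=V-F_i$ and $F_i$ is the return of the constant rate $\gamma_i$. These conditions can be settled with no assumption on the sign of $g$. By \eqref{return}, $F_i$ is bounded and $F_i'=1-\theta_iG_i/V$. If $G_2\ge0$, then $F_2$ solves \eqref{ODE}, so $F_2=f$. If $G_1\le0$, then $F_1'\ge1$, which is impossible.
\end{remark}

\section{An example}

Let $X(t)=x+\mu t+\sigma B(t)$, where $B$ is a standard Brownian motion and $\sigma>0$. Let $\xi(y)=ky-d$ with $k<1$ and $d>0$. Then $W(y)$ is a multiple of $\e^{-\mu y/\sigma^2}\sinh\big(y\sqrt{\mu^2+2q\sigma^2}/\sigma^2\big)$. This function is log-concave, so $V$ is increasing. It also satisfies $\frac12\sigma^2W''+\mu W'=qW$, so
\[
g=k+\frac{2(1-k)}{\sigma^2}\big(qV^2-\mu V\big).
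\]
The right side is a convex quadratic in $V$, with value $k$ at $V=0$. If $k\le0$ or $g(0)<0$, then $g$ changes sign at most once and Theorem \ref{main} applies. This covers the two pairs $(k,d)=(0.1,1)$ and $(-1,1)$ that Wang and Zhang study numerically with $\mu=0.03$, $\sigma=0.4$ and $q=0.01$. For these pairs the sign changes where $V=8/3$ and $V=4$, respectively.

\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{p1}}

Since $X$ has no upward jumps, $\bar X$ is continuous, and $X(T_z)=\bar X(T_z)=z$ on $\{T_z<\infty\}$ for $z\ge x$. The tax paid by time $t$ is $\int_x^{\bar X(t)}\gamma(s)\dd s$, so
\[
U^\gamma(t)=u(\bar X(t))-\big(\bar X(t)-X(t)\big).
\]
Thus $\bar U^\gamma(t)\le u(\bar X(t))$. Taking times $s_n\le t$ with $X(s_n)\to\bar X(t)$ shows that equality holds. Consequently $\tau^+_{u(z)}=T_z$, and
\[
\tau:=\tau_\xi^\gamma=\inf\{t\ge0:\ X(t)<\bar X(t)-D(\bar X(t))\},
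\]
where $D=\bar\xi\circ u$ is continuous and positive.

Let $p(z)=\E_x[\e^{-qT_z};T_z<\tau]$. Then $p(x)=1$, because $T_x=0$ a.s.\ by \eqref{exit} and $\tau>0$ by right-continuity. Let $m$ and $M$ be the minimum and maximum of $D$ on $[z,z+h]$, where $0<h<m$. Between the times $T_z$ and $T_{z+h}$, the level $\bar X-D(\bar X)$ stays in $[z-M,\,z+h-m]$. Suppose that $T_z<\tau$. Then $T_{z+h}<\tau$ holds if, after $T_z$, the process $X$ passes above $z+h$ before it passes below $z+h-m$. It holds only if $X$ passes above $z+h$ before it passes below $z-M$. The strong Markov property at $T_z$ and \eqref{exit} therefore give
\[
p(z)\,\frac{W(m-h)}{W(m)}\le p(z+h)\le p(z)\,\frac{W(M)}{W(M+h)} .
\]
Hence $p>0$. Since $D$ and $W'/W$ are continuous, the mean value theorem gives
\[
\log p(z+h)-\log p(z)=-\frac{h}{V(u(z))}+o(h)\qquad(h\downarrow0),
\]
uniformly for $z$ in compact sets. Summing over fine partitions of $[x,z]$ yields $\log p(z)=-\int_x^z\mathrm{d}s/V(u(s))$. The substitution $y=u(s)$, $\mathrm{d}s=\theta(y)\dd y$ turns this into $p(z)=S(u(z))$, which is the first formula in \eqref{return}.

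Finally, the measure $\mathrm{d}\bar X$ is the image of Lebesgue measure on $[x,\bar X(\infty))$ under $z\mapsto T_z$. By Tonelli's theorem and the same substitution,
\[
f_\gamma(x)=\E_x\int_x^\infty\e^{-qT_z}\mathbf{1}_{\{T_z<\tau\}}\gamma(z)\dd z
=\int_x^\infty\gamma(z)p(z)\dd z=\int_x^\infty(\theta(y)-1)S(y)\dd y .
\]
This proves the proposition. \qed

\subsection{Proof of Proposition \ref{p3}}

Let $F$ be a bounded $C^1$ solution of \eqref{ODE}. Integrating $(FS)'=(F'-\theta F/V)S$ and using \eqref{return}, we get for every strategy
\[
f_\gamma(x)=F(x)+\int_x^\infty\big[\theta\,(1-F/V)-1+F'\big]S\dd y .
\]
The bracket is nonpositive, and it vanishes when $\theta$ attains the maximum in \eqref{ODE}. This happens for the profile equal to $\theta_1$ on $\{F>V\}$ and $\theta_2$ elsewhere. So $F=f$, and every maximizing profile is optimal.

It remains to find one bounded solution. Write \eqref{ODE} as $F'(y)=H(y,F(y))$. The function $H(y,v)$ is continuous, and is Lipschitz in $v$ with the locally bounded constant $\theta_2/V(y)$. Each initial value problem therefore has a unique solution on $[0,\infty)$, which depends continuously on the initial value. Let $F_n$ be the solution with $F_n(n)=0$. Since $H(y,0)\le0<H(y,1/\Phi)$, comparison backwards from $n$ gives $0\le F_n\le1/\Phi$ on $[0,n]$. Along a subsequence $F_n(0)$ converges. The corresponding $F_n$ then converge pointwise to a solution with values in $[0,1/\Phi]$. \qed

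\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Albrecher, H. and Hipp, C. (2007). Lundberg's risk process with tax. \emph{Bl\"atter der DGVFM} 28, 13--28.

Albrecher, H., Renaud, J.-F. and Zhou, X. (2008). A L\'evy insurance risk process with tax. \emph{J. Appl. Probab.} 45, 363--375.

Al Ghanim, D. (2020). \emph{Optimal Control of Taxation for Spectrally Negative L\'evy Processes}. PhD thesis, University of Manchester.

Al Ghanim, D., Loeffen, R. and Watson, A. R. (2020). The equivalence of two tax processes. \emph{Insurance Math. Econom.} 90, 1--6.

Al Ghanim, D., Loeffen, R. and Watson, A. R. (2024). Stochastic optimal control of L\'evy tax processes with bailouts. arXiv:2408.16385.

Avram, F. and Goreac, D. (2019). A Pontryaghin maximum principle approach for the optimization of dividends/consumption of spectrally negative Markov processes, until a generalized draw-down time. \emph{Scand. Actuar. J.} 2019, 799--823.

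Avram, F., Li, B. and Li, S. (2021). General drawdown of general tax model in a time-homogeneous Markov framework. \emph{J. Appl. Probab.} 58, 1131--1151.

Avram, F., Vu, N. L. and Zhou, X. (2017). On taxed spectrally negative L\'evy processes with draw-down stopping. \emph{Insurance Math. Econom.} 76, 69--74.

Karlin, S. and Novikoff, A. (1963). Generalized convex inequalities. \emph{Pacific J. Math.} 13, 1251--1279.

Kyprianou, A. E. (2014). \emph{Fluctuations of L\'evy Processes with Applications}, 2nd edn. Springer, Heidelberg.

Kyprianou, A. E. and Zhou, X. (2009). General tax structures and the L\'evy insurance risk model. \emph{J. Appl. Probab.} 46, 1146--1156.

Landriault, D., Li, B. and Zhang, H. (2017). A unified approach for drawdown (drawup) of time-homogeneous Markov processes. \emph{J. Appl. Probab.} 54, 603--626.

Lehoczky, J. P. (1977). Formulas for stopped diffusion processes with stopping times based on the maximum. \emph{Ann. Probab.} 5, 601--607.

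Li, B., Vu, N. L. and Zhou, X. (2019). Exit problems for general draw-down times of spectrally negative L\'evy processes. \emph{J. Appl. Probab.} 56, 441--457.

Wang, W. and Hu, Y. (2012). Optimal loss-carry-forward taxation for the L\'evy risk model. \emph{Insurance Math. Econom.} 50, 121--130.

Wang, W. and Zhang, Z. (2019). Optimal loss-carry-forward taxation for L\'evy risk processes stopped at general draw-down time. \emph{Adv. Appl. Probab.} 51, 865--897. arXiv:1904.08029.

\endgroup
\end{document}
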